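\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Thm}{Theorem}\numberwithin{Thm}{section}
\newtheorem{Lem}{Lemma}\numberwithin{Lem}{section}
\newtheorem{Cor}{Corollary}\numberwithin{Cor}{section}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}\numberwithin{Rem}{section}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\title[Functions of independent Langevin diffusions]
{Langevin diffusions which are functions of independent Langevin diffusions of lower dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60J60, 60B20, 53C40}
\keywords{Dyson's model, beta-ensembles, Markov function, Langevin diffusion, isoparametric submanifold}

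\begin{document}

\begin{abstract}
We determine the Langevin diffusions in $\bR^n$, $n\ge2$, with real analytic potential which can be written locally, for all starting points, as a smooth function of finitely many independent Langevin diffusions of dimension less than $n$. Either the potential splits along two orthogonal subspaces, or it is the logarithmic volume of an isoparametric family plus an isotropic quadratic term. In particular, Dyson's model with $N\ge3$ particles and index $\beta>0$ is in this sense a function of independent smooth one-dimensional diffusions if and only if $\beta\in\{1,2,4\}$ or $(N,\beta)=(3,8)$.
\end{abstract}

\maketitle

\section{Introduction}

In Dyson's model \cite{Dys62}, the eigenvalues $\lambda_1>\dots>\lambda_N$ of a Brownian motion in the real, complex or quaternion Hermitian matrices solve
\begin{align}
d\lambda_i(t)=dB_i(t)+\frac{\beta}{2}\sum_{j\neq i}\frac{dt}{\lambda_i(t)-\lambda_j(t)}
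\label{Dyson}
\end{align}
with $\beta=1$, $2$ or $4$. A strongly interacting system is thus a fixed function of independent one-dimensional diffusions, namely the real coordinates of the matrix.

Equation \eqref{Dyson} can be solved for every $\beta>0$ \cite{CL97}. The solution starting from the origin is, at each fixed time, distributed as the spectrum of the tridiagonal matrix of Dumitriu and Edelman \cite{DE02}, whose entries are independent. Fukushima, Tanida and Yano \cite[Lemma 2.1]{FTY} observed that for $N=2$ this extends to the whole process: the eigenvalues of
\begin{align}
\begin{pmatrix}
\xi_1(t)&\xi_3(t)/\sqrt2\\ \xi_3(t)/\sqrt2&\xi_2(t)
\end{pmatrix}
\label{FTY}
\end{align}
solve \eqref{Dyson} if $\xi_1,\xi_2$ are Brownian motions and $\xi_3$ is a Bessel process of dimension $\beta$, all independent. They also showed that any other positive coefficient of $\xi_3$ destroys the Markov property. For larger $N$ and other values of $\beta$, the matrix processes of \cite{AG13,HP17,HIM23} have the right eigenvalue dynamics, but their entries interact. The tridiagonal process of \cite{AMP26} has independent entries and is shown to have the right law at each fixed time.

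This suggests a question which does not refer to matrices at all: ``Which interacting diffusions are functions of smaller independent ones?'' We answer it within the class of Langevin diffusions.

For a smooth function $h$ on an open subset of a Euclidean space, the {\em Langevin diffusion} with potential $h$ is the solution of
\[
d\xi(t)=dB(t)+\tfrac12\nabla h(\xi(t))\,dt
\]
up to its exit time. Its generator is $\frac12L_h$, where $L_h=\Delta+\ip{\nabla h}{\nabla}$. Every one-dimensional diffusion with smooth coefficients and non-vanishing noise takes this form after a change of variable.

Throughout, $\Phi$ is a real analytic function on a connected open set $\Omega\subset\bR^n$. An {\em independent model} for $\Phi$ consists of an orthogonal decomposition $\bR^d=K_1\oplus\dots\oplus K_r$ with projections $\pi_a$, smooth functions $h_a$ on open sets $O_a\subset K_a$, a non-empty open set $O\subset O_1\times\dots\times O_r$, and a smooth map $\lambda:O\to\Omega$ such that, with $h=\sum_ah_a\circ\pi_a$,
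\begin{align}
\ip{\nabla\lambda_i}{\nabla\lambda_j}=\delta_{ij},\qquad
L_h\lambda_i=(\partial_i\Phi)\circ\lambda\qquad(1\le i,j\le n).
\label{model}
\end{align}
To see the meaning of this, let $\xi=(\xi_1,\dots,\xi_r)$ consist of independent Langevin diffusions with potentials $h_1,\dots,h_r$. By It\^o's formula, \eqref{model} says exactly that, for every starting point in $O$, the process $\lambda(\xi(t))$ solves the Langevin equation with potential $\Phi$ until $\xi$ leaves $O$. We call $\max_a\dim K_a$ the {\em order} of the model. The set $O$ may be as small as we like, and no boundary condition is imposed.

There are two evident sources of models of order less than $n$. First, we say that $\Phi$ {\em splits} if some subspace $U\neq\{0\},\bR^n$ is preserved by $\Hess\Phi(\mu)$ for all $\mu\in\Omega$. The projections of the diffusion on $U$ and $U^\perp$ are then locally independent Langevin diffusions. This is what happens in \eqref{FTY}, with $\lambda_1+\lambda_2$ and $\lambda_1-\lambda_2$.

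The second source generalizes Dyson's matrices. A submanifold of a Euclidean space is {\em isoparametric} if its normal bundle is flat and its principal curvatures along every parallel normal field are constant. Its focal points in an affine normal space form finitely many hyperplanes, each with a positive integer multiplicity. We call a family of hyperplanes of $\bR^n$ {\em irreducible} if their normals span $\bR^n$ and cannot be divided into two non-empty mutually orthogonal families. We say that $\Phi$ is {\em isoparametric} if, after a translation of $\bR^n$,
\begin{align}
\Phi(\mu)=\sum_jm_j\log|\ip{\alpha_j}{\mu}|+b|\mu|^2+\text{const},
\label{iso}
\end{align}
where $b\in\bR$ and the hyperplanes $\alpha_j^\perp$ form an irreducible family which, with the multiplicities $m_j$, is the focal set of a compact isoparametric submanifold of codimension $n$. The sum in \eqref{iso} is the logarithmic volume of the parallel submanifolds, up to a constant.

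For Dyson's model, with or without a harmonic force, the answer is as follows.

\begin{Thm}\label{thm: Dyson}
Let $N\ge3$, $\beta>0$ and $b\in\bR$. The potential
\begin{align}
\Phi(\mu)=\beta\sum_{i<j}\log(\mu_i-\mu_j)+b|\mu|^2,\qquad \mu_1>\dots>\mu_N,
\label{PhiDyson}
\end{align}
has an independent model of order at most $N-2$ if and only if
\begin{align}
\beta\in\{1,2,4\}\quad\text{or}\quad(N,\beta)=(3,8).
\label{classical}
\end{align}
In these cases it has a model of order one.
\end{Thm}

The bound $N-2$ is sharp, since separating the center of mass gives a model of order $N-1$ for every $\beta$. Theorem \ref{thm: Dyson} follows from our main result, in which nothing is assumed about the form of the interaction.

\begin{Thm}\label{thm: main}
Let $n\ge2$ and suppose that the real analytic potential $\Phi$ does not split. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi$ has an independent model of order less than $n$;
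\item[(ii)] $\Phi$ has an independent model of order one;
\item[(iii)] $\Phi$ is isoparametric.
\end{enumerate}
\end{Thm}

Thus independence by itself forces a logarithmic interaction, a reflection group and integer coupling constants. The potentials in (iii) can be listed, thanks to the following known results.

\begin{Thm}\label{thm: known}
{\rm(a) (Terng \cite{Ter85,Ter87}; see also \cite[Ch.~6]{PT88}.)} A connected isoparametric submanifold is an open part of a complete one. If the normals of its focal hyperplanes span the normal space and the multiplicities add up to its dimension, then the complete one is compact and lies in a sphere whose center belongs to every focal hyperplane.

{\rm(b) (\cite{Tho91} for $n\ge3$; \cite{Car39,Mun80,Abr83,Sto99} for $n=2$.)} For $n\ge2$, the hyperplanes and multiplicities in \eqref{iso} are those of the restricted roots of an irreducible symmetric space of rank $n$, the multiplicities of proportional roots being added, or else $n=2$ and they are those of an example of Ferus, Karcher and M\"unzner \cite{FKM81}, which has four focal lines. All of these occur.
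\end{Thm}

For stationary reversible processes, Theorem \ref{thm: Dyson} extends to measurable functions and to identities in law at two time lags. We say that a stationary reversible Markov process is {\em somewhere Langevin of dimension $k$} if its state space contains a copy $O'$ of a non-empty open subset of $\bR^k$ on which the invariant law has a smooth density $e^{h'}$, and its $L^2$-generator equals $\frac12L_{h'}$ on $C_c^\infty(O')$.

\begin{Thm}\label{thm: law}
Let $N\ge3$, $\beta>0$, and let $\Lambda$ be the stationary solution of \eqref{Dyson} with the additional drift $-\frac12\lambda_i\,dt$. Let $\xi=(\xi_1,\dots,\xi_r)$ consist of independent stationary reversible Markov processes, each somewhere Langevin of dimension at most $N-2$. If a measurable map $F$ and a number $\tau>0$ satisfy
\[
\bigl(F(\xi(0)),F(\xi(t))\bigr)\stackrel{\rm law}{=}\bigl(\Lambda(0),\Lambda(t)\bigr)\qquad\text{for $t=\tau$ and $t=2\tau$},
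\]
then \eqref{classical} holds.
\end{Thm}

Two restrictions should be kept in mind. Components of dimension two or more are assumed to have additive noise and gradient drift. Also, apart from the self-similar case of Remark \ref{rem: zero}, we do not treat identities in law which hold only for a special non-stationary initial distribution, such as those of Rogers and Pitman \cite{RP81}.

\section{Independent models for Dyson's equation}

\begin{proof}[Proof of Theorem \ref{thm: Dyson}, assuming Theorem \ref{thm: main}]
The function \eqref{PhiDyson} is the sum of its restriction $\Phi'$ to the hyperplane $\sum_i\mu_i=0$ and a quadratic function of the remaining coordinate. Orthogonal projection turns a model for $\Phi$ into a model for $\Phi'$ with the same components. Conversely, a model for $\Phi'$ gives one for $\Phi$ when a one-dimensional component is added. So we may work with $\Phi'$ and $n=N-1$.

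Suppose that $\Hess\Phi'$ preserves a subspace $U$. Multiply it by $(\mu_i-\mu_{i+1})^2$ and let this gap, and no other, tend to zero. It follows that $U$ is preserved by the orthogonal projection on $e_i-e_{i+1}$, so that this vector lies in $U$ or in $U^\perp$. Consecutive vectors of this kind are not orthogonal. Hence $U$ is trivial, and $\Phi'$ does not split.

By Theorem \ref{thm: main}, it remains to decide when $\Phi'$ is isoparametric. Comparing the poles of the gradients of \eqref{iso} and \eqref{PhiDyson}, we see from Theorem \ref{thm: known}(b) that this happens exactly when some symmetric space has restricted roots of type $A_{N-1}$ with multiplicity $\beta$. By \cite[Ch.~X]{Hel78}, such spaces are, up to duality, those of $SL_N(\bR)$, $SL_N(\mathbb C)$ and $SL_N(\mathbb H)$, with $\beta=1,2,4$, and $E_{6(-26)}/F_4$, with $(N,\beta)=(3,8)$.
\end{proof}

The other standard log-gases are handled in the same way.

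\begin{Cor}\label{cor: others}
Let $N\ge3$ and $\beta>0$.
\begin{enumerate}
\item[(a)] The circular potential $\beta\sum_{i<j}\log\sin\frac{\mu_i-\mu_j}{2}$ has no independent model of order at most $N-2$.
\item[(b)] If $V$ is a polynomial of degree at least three, then the potential $\beta\sum_{i<j}\log(\mu_i-\mu_j)-\sum_iV(\mu_i)$ has no independent model of order at most $N-1$.
\item[(c)] If the Laguerre potential $\beta\sum_{i<j}\log(\mu_i^2-\mu_j^2)+\gamma\sum_i\log\mu_i$ has an independent model of order at most $N-1$, then $\beta\in\{1,2,4,8\}$ and $\gamma$ is a non-negative integer.
\end{enumerate}
\end{Cor}

\begin{proof}
(a) As above, the restriction to $\sum_i\mu_i=0$ does not split. It is not isoparametric, because its derivative along a line has infinitely many poles.

(b) As above, the only possible splitting is into $\bR(1,\dots,1)$ and its complement. This is excluded because $V''$ is not constant. The gradient has poles only on the hyperplanes $\mu_i=\mu_j$, whose normals do not span $\bR^N$.

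(c) The Hessian is rational, and its double poles along $\mu_i=\pm\mu_j$ show that the potential does not split. Now apply Theorems \ref{thm: main} and \ref{thm: known}(b) and the tables of \cite[Ch.~X]{Hel78}.
\end{proof}

The next proof begins with the observation of Burke and Rosenblatt \cite{BR58} that a Markov function of a stationary reversible chain remains Markov for all starting points.

\begin{proof}[Proof of Theorem \ref{thm: law}]
Let $\Phi$ be \eqref{PhiDyson} with $b=-1/2$. If $f$ is a homogeneous symmetric polynomial of degree $k$, then $L_\Phi f+kf$ is a symmetric polynomial of lower degree. Hence the symmetric polynomials are spanned by eigenfunctions of $L_\Phi$. If $\frac12L_\Phi f=-\theta f$, It\^o's formula gives
\[
E[f(\Lambda(0))f(\Lambda(t))]=e^{-\theta t}E[f(\Lambda(0))^2].
\]
Put $g=f\circ F$, and let $Q_t$ be the self-adjoint semigroup of $\xi$. Then
\[
\|Q_\tau g-e^{-\theta\tau}g\|^2
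=\ip{g}{Q_{2\tau}g}-2e^{-\theta\tau}\ip{g}{Q_\tau g}+e^{-2\theta\tau}\|g\|^2=0.
\]
By the spectral theorem, $g$ is an eigenfunction of the generator of $\xi$ with eigenvalue $-\theta$.

Let $O_a$ and $h_a$ be the open set and the potential attached to $\xi_a$, and put $h=\sum_ah_a\circ\pi_a$. Testing against products of functions in $C_c^\infty(O_a)$, we get $\frac12L_hg=-\theta g$ on $\prod_aO_a$ in the sense of distributions. By elliptic regularity, $g$ has a smooth version there.

In particular the coefficients of the polynomial $\prod_i(z-F_i)$ have smooth versions. Its roots are real and distinct almost everywhere. So on a non-empty open set $O$ the ordered roots form a smooth map $\lambda$, equal to $F$ almost everywhere, and
\[
L_h(f\circ\lambda)=(L_\Phi f)\circ\lambda\quad\text{on $O$}
\]
for every symmetric polynomial $f$. The first $N$ power sums are local coordinates on $\{\mu_1>\dots>\mu_N\}$, so every $2$-jet at a point of this set is that of a symmetric polynomial. The identity therefore holds for all smooth $f$. Taking $f=\mu_i$ and $f=\mu_i\mu_j$ gives \eqref{model}, and Theorem \ref{thm: Dyson} applies.
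\end{proof}

\begin{Rem}\label{rem: zero}
Let $\xi$ consist of finitely many independent Brownian motions and Bessel processes of positive dimension, all starting from $0$. Let $F$ be measurable and positively homogeneous of degree one; for example, $F$ may be the spectrum of a Hermitian matrix which is linear in $\xi$, as in \eqref{FTY}. If $N\ge3$ and $F(\xi)$ has the law of the solution of \eqref{Dyson} starting from $0$, then \eqref{classical} holds. This follows by applying Theorem \ref{thm: law} to the stationary reversible process $e^{-t/2}\xi(e^t)$.
\end{Rem}

\section{Focal hyperplanes of an independent model}\label{sec: focal}

We fix an independent model and collect the formulas needed in the next section. We write $D_X$ for derivatives in $\bR^d$ and $\partial_v$ for derivatives in $\bR^n$. For $v\in\bR^n$ and $x\in O$, put
\[
\nu_v(x)=\sum_iv_i\nabla\lambda_i(x),\qquad S_v(x)=\sum_iv_i\Hess\lambda_i(x).
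\]
Then $v\mapsto\nu_v(x)$ is a linear isometry onto a subspace $\nu(\bR^n)$ of $\bR^d$. We have $D_X\nu_v=S_vX$ and $(D_XS_v)Y=(D_YS_v)X$. For small $s\in\bR^n$, put $x^s=x+\nu_s(x)$. The first part of the following lemma is the flat case of O'Neill's equations for a submersion \cite{ONe66}.

\begin{Lem}\label{lem: section}
For all $v,w\in\bR^n$,
\begin{align}
S_v\nu_w=0,\qquad D_{\nu_w}S_v=-S_vS_w=-S_wS_v.
\label{flat}
\end{align}
For small $s$ we have $\lambda(x^s)=\lambda(x)+s$, $\nu_v(x^s)=\nu_v(x)$, and
\begin{align}
h(x^s)+\log\det(1+S_s(x))=h(x)+\Phi(\lambda(x)+s)-\Phi(\lambda(x)).
\label{volume}
\end{align}
\end{Lem}

\begin{proof}
The gradient of $\ip{\nu_v}{\nu_w}=\ip vw$ gives $S_v\nu_w+S_w\nu_v=0$. In particular $S_v\nu_v=0$, and differentiating this gives $D_{\nu_v}S_v=-S_v^2$. Also $\ip{S_v\nu_w}{\nu_w}=-\ip{\nu_v}{S_w\nu_w}=0$. Differentiating along $\nu_v$, we get
\[
0=-|S_v\nu_w|^2+2\ip{S_v\nu_w}{S_w\nu_v}=-3|S_v\nu_w|^2.
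\]
The derivative of $S_v\nu_w=0$ is $D_{\nu_w}S_v=-S_vS_w$. The left side is symmetric, so $S_v$ and $S_w$ commute.

Since $D_{\nu_s}\nu_v=0$, the flow lines of $\nu_s$ are straight and $\nu_v$ is constant on them. This gives the formulas for $\lambda(x^s)$ and $\nu_v(x^s)$. Differentiating the latter in $x$ gives $S_v(x^s)(1+S_s(x))=S_v(x)$, whence
\[
\tr S_v(x^s)=\partial_v\log\det(1+S_s(x)).
\]
By \eqref{model}, $\tr S_v+\ip{\nabla h}{\nu_v}=(\partial_v\Phi)\circ\lambda$. Evaluating at $x^s$ and integrating in $s$ gives \eqref{volume}.
\end{proof}

The dependence of $\lambda$ on the $a$-th component is described by
\[
A_a(x):\bR^n\to K_a,\qquad A_a(x)v=\pi_a\nu_v(x).
\]
Let $P_a(x)$ be the orthogonal projection on $\ker A_a(x)$. After shrinking $O$ finitely many times, we may assume the following.

\begin{enumerate}
\item[(A1)] There are a smooth orthogonal decomposition $\bR^d=\bigoplus_iE_i(x)$, with $m_i=\dim E_i\ge1$, and smooth maps $\kappa_i:O\to\bR^n$ such that $S_v=\ip{\kappa_i}{v}$ on $E_i$. For some fixed $v_0$, the numbers $k_i=\ip{\kappa_i}{v_0}$ are distinct at each point. For the index $0$ we have $\kappa_0=0$ and $E_0\supset\nu(\bR^n)$.
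\item[(A2)] For each $i\ne0$, the {\em focal hyperplane}
\[
H_i(x)=\{\mu\in\bR^n:1+\ip{\kappa_i(x)}{\mu-\lambda(x)}=0\}
\]
is either constant on $O$ or constant on no non-empty open subset of $O$. In the first case we call it a {\em wall} and write $i\in\cW$. In the second we call it {\em moving} and write $i\in\cM$.
\item[(A3)] Each $A_a$ has constant rank, and the span of $\{P_a(y):y\in O'\}$ is the same for all non-empty open $O'\subset O$.
\item[(A4)] For each $i$ and $a$, the relation $\kappa_i(x)\perp\ker A_a(x)$ holds either for all $x\in O$ or for none.
\item[(A5)] The set $\lambda(O)$ lies in an open ball $\Omega_0\subset\Omega$ which meets no wall.
\end{enumerate}

For (A1), take a neighborhood of a point where the commuting operators $S_v$ have the largest number of joint eigenvalues. For (A3), maximize the rank and then minimize the dimension of the span. For (A4), note that the relation defines a closed set. At any point, distinct indices give distinct focal hyperplanes.

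For $j\in\cW$, write $H_j=\{\rho_j=0\}$, where $\rho_j$ is affine, is positive on $\Omega_0$, and has a unit vector $\alpha_j$ as its gradient. Then $\kappa_j=\alpha_j/\rho_j(\lambda)$. On $\Omega_0$, put
\[
\Phi_0=\sum_{j\in\cW}m_j\log\rho_j,\qquad\Psi=\Phi-\Phi_0.
\]
Formula \eqref{volume} becomes
\begin{align}
h(x^s)=h(x)+\Psi(\lambda(x)+s)-\Psi(\lambda(x))-\sum_{i\in\cM}m_i\log(1+\ip{\kappa_i(x)}{s}).
\label{h}
\end{align}
Take the gradient in $x$ and multiply by $(1+S_s(x))^{-1}$. This gives
\begin{align}
(\nabla h)(x^s)=\nu_{\nabla\Psi(\lambda(x)+s)}(x)+R(s),
\label{gradh}
\end{align}
where, with all coefficients evaluated at $x$,
\[
R(s)=(1+S_s)^{-1}c(s),\qquad
c(s)=\nabla h-\nu_{\nabla\Psi(\lambda)}-\sum_{i\in\cM}m_i\frac{\nabla\ip{\kappa_i}{s}}{1+\ip{\kappa_i}{s}}.
\]
Thus $R$ is a rational function of $s$. In speaking of poles, we identify $s$ with $\mu=\lambda(x)+s$. The poles of $R$ are then among the $H_i(x)$.

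Independence enters through the fact that $\pi_a\nabla h(x^s)$ depends only on $\pi_ax^s=\pi_ax+A_a(x)s$. Therefore \eqref{gradh} gives
\begin{align}
A_a(x)\Hess\Psi(\lambda(x)+s)\,v=-\pi_a\partial_vR(s)\qquad\text{for }v\in\ker A_a(x).
\label{key}
\end{align}

\begin{Lem}\label{lem: poles}
The rational function \eqref{key} has no poles other than walls.
\end{Lem}

\begin{proof}
The map $A_a(y)$ is injective on the orthogonal complement of its kernel, and $\Hess\Psi$ is symmetric and analytic. So \eqref{key} shows that, for each $y\in O$, the commutator $[\Hess\Psi(\mu),P_a(y)]$ is a rational function of $\mu\in\Omega_0$ whose poles are among the $H_i(y)$.

A given hyperplane which is not a wall is focal only at the points of a closed nowhere dense set, by (A2). Hence there is a non-empty open set $O'$ at whose points none of the $H_i(x)$, $i\in\cM$, is focal. By (A3), $P_a(x)$ is a linear combination of projections $P_a(y)$ with $y\in O'$. Thus $[\Hess\Psi,P_a(x)]$ has no pole along these hyperplanes. Finally, the left side of \eqref{key} equals $A_a(x)[\Hess\Psi,P_a(x)]v$.
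\end{proof}

Next we describe the geometry attached to a wall. Put $S=S_{v_0}$. The tensor $T(X,Y,Z)=\ip{(D_XS)Y}{Z}$ is symmetric. If $Y$ is a section of $E_j$ and $Z\in E_i$, differentiating $SY=k_jY$ gives
\begin{align}
T(X,Y,Z)=(D_Xk_j)\ip YZ+(k_j-k_i)\ip{D_XY}{Z}.
\label{Codazzi}
\end{align}
For $j\in\cW$, the eigenvalue $k_j$ is a function of $\lambda$. Hence \eqref{Codazzi} and the symmetry of $T$ give
\begin{align}
T(X,Y,Z)=0\qquad\text{if $j\in\cW$, $X,Y\in E_j$ and $Z\perp\nu(\bR^n)$}.
\label{Tjj}
\end{align}

\begin{Lem}\label{lem: leaf}
Let $\cW'\subset\cW$ and $\cD=\nu(\bR^n)\oplus\bigoplus_{j\in\cW'}E_j$. Suppose that $T(E_j,E_l,\cD^\perp)=0$ on $O$ for all distinct $j,l\in\cW'$. Then $\cD(y)=\cD(x)$ for all $y\in x+\cD(x)$ close to $x$.
\end{Lem}

\begin{proof}
Let $X\in\cD$. We have $D_X\nu_w=S_wX\in\cD$. Let $Y$ be a section of $E_j$ with $j\in\cW'$, and let $Z\in E_i\cap\cD^\perp$ with $i\notin\cW'$; such vectors $Z$ span $\cD^\perp$. Then $T(X,Y,Z)=0$. This follows from \eqref{flat} if $X\in\nu(\bR^n)$, from \eqref{Tjj} if $X\in E_j$, and from the hypothesis for the other summands of $\cD$. By \eqref{Codazzi}, $D_XY\in\cD$.

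So the subspace $\cD$ is constant along every curve tangent to it. Given $X\in\cD(x)$, project it on $\cD(y)$ at each $y$. The integral curve through $x$ of the resulting field is then the line $x+tX$.
\end{proof}

The hypothesis is empty when $\cW'=\{j\}$. In that case we denote the affine space $x+\cD(x)$ by $J_j(x)$.

\begin{Lem}\label{lem: wall}
Let $j\in\cW$, $\alpha=\alpha_j$ and $J=J_j(x)$. The following hold for $y\in J$ close to $x$.
\begin{enumerate}
\item[(a)] The vectors $\nu_w$ with $w\perp\alpha$ and the space $\cN=\bR\nu_\alpha\oplus E_j$ do not depend on $y$. There is a surjective affine map $z:J\to\cN$, whose linear part is the orthogonal projection, such that $\rho_j(\lambda)=|z|$ and $\nu_\alpha=z/|z|$.
\item[(b)] Suppose that $\alpha\not\perp\ker A_a$. The space $U_a=\ker A_a(y)\cap\alpha^\perp$ does not depend on $y$, and there is a linear map $C_a:\cN\to\alpha^\perp\cap U_a^\perp$ such that
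\begin{gather*}
\pi_a(\zeta+\nu_{C_a\zeta})=0\qquad(\zeta\in\cN),\\
\ker A_a(y)=U_a\oplus\bR\bigl(\alpha+C_a\nu_\alpha(y)\bigr).
\end{gather*}
\end{enumerate}
\end{Lem}

\begin{proof}
(a) If $w\perp\alpha$, then $S_w$ vanishes on $\cD=\nu(\bR^n)\oplus E_j$, so $\nu_w$ is constant on $J$. So is $\cN$, which is the orthogonal complement of $\nu(\alpha^\perp)$ in $\cD$. Put $z=\rho_j(\lambda)\nu_\alpha$. Then $D_{\nu_v}z=\ip\alpha v\nu_\alpha$, and $D_Xz=X$ for $X\in E_j$.

(b) By (a), the restriction of $A_a(y)$ to $\alpha^\perp$ is constant. The hypothesis says that $\pi_a\nu_\alpha(y)$ lies in the range of this restriction. The vectors $\nu_\alpha(y)$ span $\cN$, so $\pi_a\cN$ lies in that range. This gives $C_a$, and the formula for the kernel follows.
\end{proof}

The vectors $\nu_\alpha(y)$ fill an open subset of the unit sphere of $\cN$, and $\dim\cN=m_j+1\ge2$. Consequently,
\begin{align}
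\text{an affine map on $\cN$ vanishing at all these vectors is zero.}
\label{affine}
\end{align}

\section{Classification of the potentials with independent models}

We assume that $\Phi$ does not split and that the model of Section \ref{sec: focal} has order less than $n$. In particular,
\begin{align}
\ker A_a(x)\neq\{0\}\qquad\text{for all $a$ and $x$}.
\label{kernel}
\end{align}
The proof has four steps. The first two show that $\Psi$ is quadratic, so that all singularities of $\Phi$ come from walls. The last two separate the walls from the moving hyperplanes. The latter cannot simply be excluded, because they may be compensated in \eqref{h} by singularities of the $h_a$.

In the first step we show that the kernels of $A_a$ span $\bR^n$.

\begin{Lem}\label{lem: step1}
For each $a$, the space
\[
I_a=\{u\in\bR^n:u\perp\ker A_a(y)\text{ for all }y\in O\}
\]
is zero. Hence $\alpha_j\not\perp\ker A_a(x)$ for all $j\in\cW$, all $a$ and all $x\in O$.
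\end{Lem}

\begin{proof}
The second assertion follows from the first and (A4). Since $I_a\ne\bR^n$ by \eqref{kernel} and $\Phi$ does not split, it suffices to show that $\Hess\Phi$ preserves $I_a$ on $\Omega_0$.

Let $j\in\cW$ with $\alpha_j\notin I_a$. By (A4), Lemma \ref{lem: wall}(b) applies, and each $u\in I_a$ is orthogonal to all the vectors $\alpha_j+C_a\nu_{\alpha_j}(y)$. By \eqref{affine}, $u\perp\alpha_j$. Thus every $\alpha_j$ lies in $I_a$ or in $I_a^\perp$, and $\Hess\Phi_0$ preserves $I_a$.

The kernels of the $A_a(x)$ span $I_a^\perp$. It remains to prove that $\ip{u}{\Hess\Psi\,v}=0$ for $u\in I_a$, $x\in O$ and $v\in\ker A_a(x)$. By linearity and (A4), we may assume that $\ip{\kappa_i(x)}{v}=0$ only for those $i$ for which $\kappa_i\perp\ker A_a$ throughout $O$.

As $u\perp\ker A_a(x)$, there is $W\in K_a$ with $\ip{W}{\nu_w(x)}=\ip uw$ for all $w$. Extend $v$ to a smooth map $y\mapsto v(y)\in\ker A_a(y)$. Differentiating $\pi_a\nu_{v(y)}(y)=0$ at $x$ gives
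\begin{align}
\pi_aS_vX+A_aD_Xv=0\qquad(X\in\bR^d).
\label{dv}
\end{align}
Take the inner product with $W$. Since $\ip{u}{v(y)}=0$ for all $y$, we obtain $S_vW=0$.

Fix a small $s$ and put $X=(1+S_s)^{-1}W$. Then $S_vX=0$, so that $(1+S_{s+tv})X=W$ for all $t$. The inner product of \eqref{key} with $W$ now reads
\begin{align}
\ip{u}{\Hess\Psi(\lambda(x)+s+tv)\,v}
=\frac{d}{dt}\sum_{i\in\cM}m_i\frac{\ip{D_X\kappa_i}{s+tv}}{1+\ip{\kappa_i}{s+tv}}.
\label{line}
\end{align}
If $\ip{\kappa_i}{v}=0$, then $\ip{\kappa_i(y)}{v(y)}=0$ for all $y$. Since $D_Xv\in\ker A_a(x)$ by \eqref{dv}, this gives $\ip{D_X\kappa_i}{v}=-\ip{\kappa_i}{D_Xv}=0$. Hence every term of the sum is bounded as $t\to\infty$, and the rational function \eqref{line} of $t$ tends to zero.

By its right side, this function has poles only where the line meets a moving hyperplane $H_i(x)$. By Lemma \ref{lem: poles}, it has poles only where the line meets a wall. For $s$ outside a finite union of hyperplanes, the line misses every intersection of a wall with a moving $H_i(x)$. Then \eqref{line} has no poles and so vanishes. By continuity and analyticity, $\ip{u}{\Hess\Psi\,v}=0$ on $\Omega_0$.
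\end{proof}

The second step determines $\Psi$. We remove the unknown functions $h_a$ by differentiating once for each of them, as in the classical proof of the Darmois--Skitovich theorem.

\begin{Lem}\label{lem: step2}
The walls form an irreducible family, and
\[
\Psi(\mu)=b|\mu|^2+\ip e\mu+\text{\rm const}
\]
for some $b\in\bR$ and $e\in\bR^n$.
\end{Lem}

\begin{proof}
Fix $x\in O$ and $j\in\cW$. By Lemma \ref{lem: step1}, we can choose $v_a\in\ker A_a(x)$ with $\ip{\alpha_j}{v_a}\neq0$ for $a=1,\dots,r$. The operator $\partial_{v_1}\cdots\partial_{v_r}$ annihilates the left side of \eqref{gradh}. It therefore annihilates the component of $R(s)$ in $E_j(x)$. If this component had a pole along $H_j$, each $\partial_{v_a}$ would raise the order of the pole by exactly one. So it has none. The other components of $R$ have no pole along $H_j$ by their definition.

Thus $R$ has no pole along any wall, and by Lemma \ref{lem: poles} the function \eqref{key} is a polynomial. But $R$ is a sum of quotients whose numerators have degree at most that of their denominators, so $\partial_vR$ has negative degree. Hence \eqref{key} vanishes, that is,
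\begin{align}
\Hess\Psi(\mu)\text{ preserves }\ker A_a(y)\qquad(\mu\in\Omega_0,\ y\in O).
\label{commute}
\end{align}
Not all $A_a(x)$ vanish. So if there were no walls, \eqref{kernel} and \eqref{commute} would show that $\Phi=\Psi$ splits. Hence $\cW\neq\emptyset$.

Let $G=\Hess\Psi(\mu)$, $j\in\cW$ and $\alpha=\alpha_j$. We claim that $\alpha$ is an eigenvector of $G$. Choose $a$ with $\pi_a\nu_\alpha(x)\neq0$ and apply Lemma \ref{lem: wall}(b). Then $C_a\neq0$, and by \eqref{affine} the vector $C_a\nu_\alpha(y)$ is not constant for $y\in J_j(x)$ near $x$. The intersection of the corresponding kernels $\ker A_a(y)$ is therefore $U_a$. By \eqref{commute}, the symmetric matrix $G$ preserves $U_a$, and so each $\alpha+C_a\nu_\alpha(y)$ is an eigenvector of $G$. The eigenvalue is continuous in $y$ and takes finitely many values, so it equals a constant $\theta$ near $x$. Applying \eqref{affine} to the map $\zeta\mapsto(G-\theta)(\alpha+C_a\zeta)$ gives $G\alpha=\theta\alpha$.

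Join two walls when their normals are not orthogonal, and let $U$ be the span of the normals in one connected component of this graph. Both $\Hess\Phi_0$ and $\Hess\Psi$ preserve $U$. Hence $U=\bR^n$ and the family is irreducible. Eigenvectors of a symmetric matrix which are not orthogonal have the same eigenvalue. So $\Hess\Psi(\mu)$ is a scalar $\theta(\mu)$. Taking $l\ne i$, we find $\partial_i\theta=\partial_l(\partial_i\partial_l\Psi)=0$.
\end{proof}

In the third step we use independence once more, to show that each moving hyperplane is locally cut out by a single affine function on $J_j(x)$.

\begin{Lem}\label{lem: step3}
Let $j\in\cW$, $x\in O$, and let $J^0$ be a small neighborhood of $x$ in $J=J_j(x)$. The restriction of $\nabla h$ to $J^0$ is rational. Near each point of a dense open subset of $J^0$ there are positive affine functions $\ell_i$, $i\in\cM$, such that
\begin{align}
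\ip{\kappa_i}{v}=\ip{\nabla\ell_i}{\nu_v}/\ell_i\qquad(v\in\bR^n).
\label{ell}
\end{align}
\end{Lem}

\begin{proof}
By \eqref{gradh} and Lemma \ref{lem: step2}, $\nabla h(x^s)$ is rational in $s$, and its denominator is a product of factors $1+\ip{\kappa_i(x)}{s}$. Write $y\in J^0$ as $y=x+\nu_w(x)+\zeta$ with $w\perp\alpha_j$ and $\zeta\in\cN$. By Lemmas \ref{lem: step1} and \ref{lem: wall}(b), we have $\pi_ay=\pi_ax^s$ for $s=w-C_a\zeta$. Hence $\pi_a\nabla h(y)=\pi_a\nabla h(x^s)$ for this $s$. Summing over $a$, we see that $\nabla h$ is rational on $J^0$, and that its denominator is a product of members of a finite set $\mathcal L$ of affine functions on $J$, each equal to $1$ at $x$.

Let $y\in J^0$ and $i\in\cM$. The points $y^s$ lie in $J$. By \eqref{h}, the gradient of $s\mapsto h(y^s)$ has a pole along $1+\ip{\kappa_i(y)}{s}=0$. Therefore
\[
1+\ip{\kappa_i(y)}{s}=\ell(y^s)/\ell(y)\qquad\text{for all $s$}
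\]
for some $\ell\in\mathcal L$. For fixed $i$ and $\ell$, the set of such $y$ is closed. Finitely many of these sets cover $J^0$, so the union of their interiors is dense. Intersecting over $i$ finishes the proof.
\end{proof}

The fourth step is a sign argument of the kind which Cartan used for isoparametric hypersurfaces.

\begin{Lem}\label{lem: step4}
If $j,l\in\cW$ are distinct and $i\notin\cW$, then $T(E_j,E_l,E_i)=0$.
\end{Lem}

\begin{proof}
For any three indices, let $\tau_{jil}$ be the sum of $T(X,Z,Y)^2$ over orthonormal bases of $E_j$, $E_i$ and $E_l$. It is non-negative and symmetric in the indices. We first prove that
\begin{align}
\sum_{l\neq i,j}\frac{\tau_{jil}}{(k_i-k_l)(k_j-k_l)}=0\qquad(j\in\cW,\ i\notin\cW).
\label{Cartan}
\end{align}

Let $X\in E_j$ and $Z\in E_i$ be unit vectors at a point of $O$, and let $T_l$ be the component in $E_l$ of $(D_XS)Z=(D_ZS)X$. It suffices to show that
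\[
\Sigma:=\sum_{l\neq i,j}\frac{|T_l|^2}{(k_i-k_l)(k_j-k_l)}
\]
vanishes when $Z\in\nu(\bR^n)$ and when $Z\perp\nu(\bR^n)$. In the first case $(D_ZS)X\in E_j$ by \eqref{flat}, so $\Sigma=0$.

In the second case, $T_j=0$ by \eqref{Tjj}, and $T_i=(D_Xk_i)Z$ by \eqref{Codazzi}. Write $D_X^2$ for the second derivative along the straight line with direction $X$. The second order perturbation formula for an eigenvalue of constant multiplicity gives
\begin{align*}
D_X^2k_i&=\ip{(D_X^2S)Z}{Z}+2\sum_{l\neq i}\frac{|T_l|^2}{k_i-k_l},\\
D_Z^2k_j&=\ip{(D_Z^2S)X}{X}+2\sum_{l\neq j}\frac{|T_l|^2}{k_j-k_l}.
\end{align*}
The first terms on the right are equal, since $S$ is a Hessian. From $k_j=\ip{\alpha_j}{v_0}/\rho_j(\lambda)$, $D_Z\lambda=0$ and $D_Z^2\lambda=\kappa_i$, we get $D_Z^2k_j=-k_j\ip{\kappa_i}{\kappa_j}$. Subtracting,
\begin{align}
D_X^2k_i+k_j\ip{\kappa_i}{\kappa_j}+\frac{2(D_Xk_i)^2}{k_j-k_i}=2(k_j-k_i)\Sigma.
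\label{Gauss}
\end{align}

The left side vanishes if $i=0$. For $i\in\cM$ it is enough, by continuity, to evaluate it at the points of $J_j(x)$ near which \eqref{ell} holds. Let a prime denote differentiation along the line with direction $X$, which stays in $J_j(x)$. By Lemma \ref{lem: wall}(a), at the base point,
\[
\nu_{v_0}'=k_jX,\qquad \nu_{v_0}''=-k_j\nu_{\kappa_j}.
\]
Differentiating $\ell_ik_i=\ip{\nabla\ell_i}{\nu_{v_0}}$ once and twice, we obtain
\[
k_i'=(k_j-k_i)\frac{\ell_i'}{\ell_i},\qquad
k_i''+2k_i'\frac{\ell_i'}{\ell_i}=-k_j\ip{\kappa_i}{\kappa_j}.
\]
So the left side of \eqref{Gauss} vanishes, and \eqref{Cartan} is proved.

Now fix a point of $O$ and order all the indices by the values $k_i$. A {\em block} is a maximal set of consecutive indices outside $\cW$. We claim that, for every $j\in\cW$ and every block $\cB$,
\begin{align}
\tau_{jil}=0\qquad(i\in\cB,\ l\notin\cB\cup\{j\}).
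\label{block}
\end{align}
This contains the lemma. We argue by induction on the number of indices lying strictly between $j$ and $\cB$.

Let $l$ be such an index, if there is one, and let $i\in\cB$. If $l\in\cW$, then $\tau_{jil}=0$ by the induction hypothesis for $(l,\cB)$. Otherwise $l$ belongs to a block $\cB'$ between $j$ and $\cB$, and $\tau_{jil}=0$ by the induction hypothesis for $(j,\cB')$.

Dividing \eqref{Cartan} by $k_j-k_i$ and summing over $i\in\cB$ gives
\[
\sum_{i\in\cB}\ \sum_{l\neq i,j}\frac{\tau_{jil}}{(k_j-k_i)(k_j-k_l)(k_i-k_l)}=0.
\]
The terms with $l\in\cB$ cancel in pairs, and those with $l$ between $j$ and $\cB$ vanish. In the remaining terms $(k_j-k_l)(k_i-k_l)>0$, while $k_j-k_i$ has the same sign for all $i\in\cB$. Each of these terms is therefore zero, which proves \eqref{block}.
\end{proof}

We can now assemble the proof of the main theorem.

\begin{proof}[Proof of Theorem \ref{thm: main}]
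Clearly (ii) implies (i).

Assume (i). By Lemma \ref{lem: step4}, Lemma \ref{lem: leaf} applies with $\cW'=\cW$. Fix $x\in O$, and let $M$ be a small connected neighborhood of $x$ in the set
\[
\{y\in x+\cD(x):\lambda(y)=\lambda(x)\}.
\]
This is a submanifold of codimension $n$ of the Euclidean space $x+\cD(x)$, with tangent space $\bigoplus_{j\in\cW}E_j$. For $X\in E_j$ we have $D_X\nu_v=\ip{\kappa_j}{v}X$, and $\kappa_j=\alpha_j/\rho_j(\lambda)$ is constant on $M$. So the $\nu_v$ are parallel normal fields with constant principal curvatures, and $M$ is isoparametric.

Identify the affine normal space of $M$ at $x$ with $\bR^n$ by $x^s\mapsto\lambda(x)+s$. The focal hyperplanes of $M$ are then the walls $H_j$, with multiplicities $m_j$. They form an irreducible family by Lemma \ref{lem: step2}. By Theorem \ref{thm: known}(a), $M$ extends to a compact isoparametric submanifold and the walls have a common point. We translate this point to the origin, so that $\rho_j(\mu)=\ip{\alpha_j}{\mu}$.

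It remains to show that, in these coordinates, $e=0$ in Lemma \ref{lem: step2}. Let $j\in\cW$, and consider an open subset of $J_j(x)$ on which \eqref{ell} holds. Differentiate \eqref{h} at $s=0$ in the direction $\rho_j(\lambda)\alpha_j$. By Lemma \ref{lem: wall}(a), the result is
\[
\ip{\nabla h}{z}+\sum_{i\in\cM}m_i\frac{\ip{\nabla\ell_i}{z}}{\ell_i}-2b|z|^2=\ip{e}{\alpha_j}\,|z|.
\]
The left side is rational by Lemma \ref{lem: step3}. The function $|z|$ is not, because $\dim\cN\ge2$. Hence $e\perp\alpha_j$ for all $j\in\cW$, and $e=0$. This proves \eqref{iso} on $\Omega_0$. By analytic continuation it holds on all of $\Omega$; the continuation cannot reach a wall inside $\Omega$, because $\Phi$ is finite there. Thus (iii) holds.

Finally, assume (iii). Let $M\subset\bR^d$ be the corresponding submanifold, with its center at the origin. Choose locally a parallel orthonormal normal frame $\eta_1,\dots,\eta_n$ in which the focal hyperplanes are the $\alpha_j^\perp$. Away from these hyperplanes, the map
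\[
(y,\mu)\mapsto x=\sum_i\mu_i\eta_i(y)
\]
is a local diffeomorphism from $M\times\bR^n$ to $\bR^d$. In the coordinates $(y,\mu)$, the Euclidean metric is the orthogonal sum of $|d\mu|^2$ and a metric on $M$ whose volume density is proportional to $\prod_j|\ip{\alpha_j}{\mu}|^{m_j}$. Moreover $|x|=|\mu|$. Hence $\lambda(x)=\mu$ satisfies \eqref{model} with $h(x)=b|x|^2=\sum_abx_a^2$. This is a model of order one, and (ii) holds.
\end{proof}

\begin{Rem}
The order of the model was used only through \eqref{kernel}. So if $\Phi$ neither splits nor is isoparametric, then in every independent model, of whatever order, there is a dense open subset of $O$ at each point of which the derivative of $\lambda$ with respect to some single component has rank $n$.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{Abr83} U.~Abresch, Isoparametric hypersurfaces with four or six distinct principal curvatures, {\em Math. Ann.} {\bf 264} (1983), 283--302.

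\bibitem{AMP26} G.~Akemann, S.~N.~Majumdar and P.~P\"a{\ss}ler, A tridiagonal matrix-valued process with stochastic resetting for arbitrary Dyson index $\beta>0$, arXiv:2605.26945.

\bibitem{AG13} R.~Allez and A.~Guionnet, A diffusive matrix model for invariant $\beta$-ensembles, {\em Electron. J. Probab.} {\bf 18} (2013), no.~62.

\bibitem{BR58} C.~J.~Burke and M.~Rosenblatt, A Markovian function of a Markov chain, {\em Ann. Math. Statist.} {\bf 29} (1958), 1112--1122.

\bibitem{Car39} \'E.~Cartan, Sur des familles remarquables d'hypersurfaces isoparam\'etriques dans les espaces sph\'eriques, {\em Math. Z.} {\bf 45} (1939), 335--367.

\bibitem{CL97} E.~C\'epa and D.~L\'epingle, Diffusing particles with electrostatic repulsion, {\em Probab. Theory Related Fields} {\bf 107} (1997), 429--449.

\bibitem{DE02} I.~Dumitriu and A.~Edelman, Matrix models for beta ensembles, {\em J. Math. Phys.} {\bf 43} (2002), 5830--5847.

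\bibitem{Dys62} F.~J.~Dyson, A Brownian-motion model for the eigenvalues of a random matrix, {\em J. Math. Phys.} {\bf 3} (1962), 1191--1198.

\bibitem{FKM81} D.~Ferus, H.~Karcher and H.~F.~M\"unzner, Cliffordalgebren und neue isoparametrische Hyperfl\"achen, {\em Math. Z.} {\bf 177} (1981), 479--502.

\bibitem{FTY} R.~Fukushima, A.~Tanida and K.~Yano, Non-Markov property of certain eigenvalue processes analogous to Dyson's model, arXiv:0908.4481.

\bibitem{Hel78} S.~Helgason, {\em Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press, 1978.

\bibitem{HP17} D.~Holcomb and E.~Paquette, Tridiagonal models for Dyson Brownian motion, arXiv:1707.02700.

\bibitem{HIM23} C.-P.~Huang, D.~Inauen and G.~Menon, Motion by mean curvature and Dyson Brownian motion, {\em Electron. Commun. Probab.} {\bf 28} (2023).

\bibitem{Mun80} H.~F.~M\"unzner, Isoparametrische Hyperfl\"achen in Sph\"aren I, II, {\em Math. Ann.} {\bf 251} (1980), 57--71; {\bf 256} (1981), 215--232.

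\bibitem{ONe66} B.~O'Neill, The fundamental equations of a submersion, {\em Michigan Math. J.} {\bf 13} (1966), 459--469.

\bibitem{PT88} R.~S.~Palais and C.-L.~Terng, {\em Critical Point Theory and Submanifold Geometry}, Lecture Notes in Math. {\bf 1353}, Springer, 1988.

\bibitem{RP81} L.~C.~G.~Rogers and J.~W.~Pitman, Markov functions, {\em Ann. Probab.} {\bf 9} (1981), 573--582.

\bibitem{Sto99} S.~Stolz, Multiplicities of Dupin hypersurfaces, {\em Invent. Math.} {\bf 138} (1999), 253--279.

\bibitem{Ter85} C.-L.~Terng, Isoparametric submanifolds and their Coxeter groups, {\em J. Differential Geom.} {\bf 21} (1985), 79--107.

\bibitem{Ter87} C.-L.~Terng, Submanifolds with flat normal bundle, {\em Math. Ann.} {\bf 277} (1987), 95--111.

\bibitem{Tho91} G.~Thorbergsson, Isoparametric foliations and their buildings, {\em Ann. of Math.} {\bf 133} (1991), 429--446.

\end{thebibliography}

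\end{document}
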